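# A note on local search for the one-dimensional minimax bin-packing problem with three sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vilà and Pereira (2014) give a constructive heuristic for the one-dimensional minimax bin-packing problem with bin size constraints and propose it as a starting point for a neighborhood search. This note asks how hard it is to finish such a search, that is, to find a solution in which no swap of two items of the same set reduces the larger weight of the two groups involved. With two sets, their heuristic finds such a solution. We show that with three sets, and weights encoded in binary, the task is PLS-complete. We also construct instances with three sets, and initial solutions, from which every sequence of improving swaps that reaches such a solution is exponentially long. Both results apply to the exact fixed points of the rearrangement algorithm in dimension three.

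## 1 Introduction

An instance of the one-dimensional minimax bin-packing problem with bin size constraints (MINIMAX_BSC) consists of $T$ sets of $B$ items with integer weights. A solution forms $B$ groups, each with one item from every set. The objective is to minimize the largest group weight $W_b$. In test design, the items are questions and the groups are questionnaires [2]. The problem is also known as assembly line crew scheduling [3, 4].

Vilà and Pereira [1] proved that the problem is NP-hard for $B=2$ and strongly NP-hard in general. Their heuristic takes the sets one at a time and gives the lighter items to the heavier groups. The resulting weights differ by at most $R$, the largest range of a set. They suggest using this solution to start the simulated annealing of [2].

A *swap* exchanges two items of the same set. It is *improving* if it reduces the larger weight of the two groups involved, and a solution with no improving swap is *stable*. Stability strengthens the guarantee of [1], because two groups that differ by more than $R$ always admit an improving swap. It is therefore natural to ask whether a better constructive heuristic could always return a stable solution.

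Stable solutions are also the fixed points of the rearrangement algorithm of Puccetti and Rüschendorf [5], which is used in risk aggregation. Haus [6] showed that this algorithm is not an efficient exact method unless NP ⊆ ZPP. That argument concerns global optima and does not limit the time needed to reach a fixed point.

The closest results on local optima concern scheduling on identical machines. Dumrauf, Monien and Tiemann [8] proved PLS-completeness when one move may relocate a large constant number of jobs. Rohwedder, Safari and Vredeveld [9] gave an exponential sequence of exchanges of three jobs, and a polynomial bound for exchanges of two jobs on two machines. When jobs move one at a time, a local optimum can be found in polynomial time, even under assignment restrictions [10].

In this note, we determine the number of sets at which stable solutions become hard to find. Section 2 shows that the task is PLS-complete for every fixed $T\ge3$, whereas it is easy for $T=2$. Section 3 gives an unconditional exponential lower bound for $T=3$. Section 4 concludes.

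We borrow three general ideas from work on PLS, the class of polynomial local search problems [7]. These are circuits with geometrically decreasing weights [11], light circuits that steer a search [12], and lexicographic costs [13].

We use the following notation. The *rest* of a group in a set is its weight without its item from that set. A swap is improving exactly when the heavier item goes to the group with strictly smaller rest. Thus, stability means that in every set

$$\text{a group with strictly smaller rest never holds a strictly lighter item.}\tag{1}$$

We allow negative weights, since adding a constant to all items of a set does not affect (1).

## 2 Complexity

**Theorem 1.** For every fixed $T\ge 3$, finding a stable solution of MINIMAX_BSC is PLS-complete.

An improving swap decreases $\sum_b W_b^2$, so the problem is in PLS. Sets of zeros can be added, so it suffices to treat $T=3$. We reduce from the following PLS-complete problem [7].

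*Problem FLIP.* Given a Boolean circuit whose output bits $c_1(x),\dots,c_n(x)$ form an integer $c(x)$, most significant bit first, find an input $x$ such that no change of one bit increases $c(x)$.

*Reduction:* Sections 2.1–2.3 encode FLIP in a more flexible model, and Section 2.4 realizes that encoding with three sets.

### 2.1 Block systems and circuits

A *block system* has groups, each with a *base* weight, and *blocks*. A block is a collection of groups together with equally many items. A *state* gives each group one item from each block that contains it. The weight of a group is its base plus its items. Rests are defined for blocks as for sets, and a state is stable if (1) holds in every block.

An *edge* of weight $w$ is a block with two groups and items $w,0$. The group with item $w$ *holds* the edge. In Sections 2.1–2.3, all assertions about states refer to stable states.

We use components called relays, detectors and levers. They are numbered $1,\dots,N$ so that each comes after all components that feed it. Component $j$ has scale $\delta_j=100^{-j}$, written $\delta$ when $j$ is clear. We put $\theta=100^{-N-1}$ and $\eta=100^{-N-2}$.

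*Relays.* A relay of height $H\in\{0,1\}$ has parameters $\lambda^-=-2\delta$ and $\lambda^+=H+2\delta$. Its groups $o,o'$ have bases $\lambda^--\delta$ and $\lambda^-$, and share an *inner edge* of weight $\lambda^+-\lambda^-$. An *input edge* of weight $2\delta$ joins $o$ to a group of an earlier component, the *source*. Each of $o,o'$ lies in at most one further block, which has items of absolute value at most $0.03\delta$.

A group of component $j$ is *hot* if its rest in the block that it feeds is at least $H+\delta_j$. It is *cold* if that rest is at most $-\delta_j$.

If $o$ holds the input edge, (1) puts the inner edge on $o'$, so $o$ is cold and $o'$ is hot. Otherwise the inner edge is on $o$, so $o$ is hot and $o'$ is cold. The rest of $o$ in the input edge always lies in $[-3\delta,H+2\delta]$. Hence $o'$ is hot when the source is hot, and cold when the source is cold.

We arrange relays in *trees*. The root is a *plain* relay. A plain relay feeds, from $o'$, at most one relay, called a *fork*. A fork feeds two plain relays, one from $o$ and one from $o'$. A *leaf* is the group $o'$ of a non-root plain relay that feeds no relay.

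A tree supplies any number of leaves that repeat or invert the state of its root. Every use of a tree gets a separate leaf, and we never use two leaves that are children of the same fork.

*Gates.* A gate has a detector of scale $\delta'$ and a later lever of scale $\delta$.

- The detector is a group $h$ with base $\delta'$. It lies in a *hole block* with some input groups. One item, the *hole*, has weight $-2\delta'$, and the others are zero. The group $h$ is the source of a tree of height 0. It is cold if it holds the hole, and hot otherwise.
- The lever is a block with groups $m,r,u$, of bases $-6\delta,-4\delta,-2\delta$, and with items $0,\ 7\delta,\ 1+5\delta$.
- The group $m$ lies in a *token block* with some input groups. One item, the *token*, has weight $3\delta$, and the others are zero.
- An edge of weight $3\delta$ joins $r$ to a leaf that repeats $h$. An edge of weight $2\delta$ joins $u$ to a leaf that inverts $h$.
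- The group $r$ is the source of a tree of height 1. The *value* of the gate is "yes" if $o'$ of the root of this tree is cold, and "no" otherwise.

An input of the token block is *open* if its rest there is at most $\theta$, and *closed* if it is at least $1-3\theta$. An input of the hole block is open if its rest is at least $1-\theta$, and closed if it is at most $3\theta$.

**Lemma 1.** A closed input holds neither the token nor the hole. The value of a gate is yes if both of its blocks have an open input, and no if all its inputs are closed.

**Proof.** In the lever, $m$ has rest $-6\delta$ or $-3\delta$, while $u$ has rest $-2\delta$ or $0$. So $m$ holds a heavier lever item than $u$. The rest of $m$ in the token block is therefore $\delta$ or $1-\delta$. The rest of $h$ in the hole block lies in $[\delta',2\delta']$. Both lie strictly between the rests of open and closed inputs. This proves the first assertion.

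The rest of $u$ in its edge is $-2\delta$ or $5\delta$. Thus $u$ holds that edge exactly when $h$ holds the hole.

Suppose that both blocks have an open input. Then $m$ does not hold the token and $h$ does not hold the hole. Now $m$ has the least rest in the lever and takes $1+5\delta$. The rest of $r$ in its edge of weight $3\delta$ is then below $4\delta$, and the leaf is hot, so $r$ holds this edge. In the lever, $r$ has rest at least $-\delta$ and $u$ has rest $-2\delta$. Hence $r$ takes item $0$ and is cold.

If all inputs are closed, $m$ holds the token and $h$ holds the hole. The edge of weight $3\delta$ is on its cold leaf. Then $r$ has the least rest in the lever, takes $1+5\delta$, and is hot. □

For a leaf used in a token block, we change $\lambda^+$ to $1-2\theta$. For a leaf used in a hole block, we change $\lambda^-$ to $2\theta$. The inner edge still follows the source, and the rest of the leaf is $\lambda^-$ or $\lambda^+$.

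Two opposite leaves of one tree, one in each block, are then both open or both closed. They form a Boolean input. Our gates therefore compute disjunctions of possibly negated earlier values, and can evaluate any Boolean circuit.

### 2.2 Variables and clauses

Consider Boolean variables and clauses of two kinds.

- Every literal has two unit clauses, its *inner test* and its *outer test*.
- Every other clause is a *constraint*. Its literals belong to distinct variables and all have the same sign. One of them is designated its *owner*.

A *procedure* is a polynomial-time algorithm that goes through the clauses in a fixed order. It *asks* or *skips* each clause, depending on the earlier yes/no answers. At the end it may *select* a literal. We build a block system that runs a given procedure.

*Sliders.* A variable $z$ with $k$ occurrences is represented by a *runner*, of base 0, and *ports* $P_1,\dots,P_{2k}$. Port $P_{2j-1}$ has base $1-j$, and port $P_{2j}$ has base $j$. The runner and the odd ports form a block with items $0,1,\dots,k$. The runner and the even ports form a block with items $0,-1,\dots,-k$. The *level* of a port is its base plus its item from this block.

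The slider is in *position* $s\in\{0,\dots,2k\}$ if the runner holds $\lceil s/2\rceil$ and $-\lfloor s/2\rfloor$, and in each block the ports hold the other items in the opposite order to their bases. We then call $P_1,\dots,P_s$ *passed*. An odd port has level 0 if passed and 1 otherwise. For even ports the reverse holds.

Each occurrence receives a pair $P_{2j-1},P_{2j}$, with the occurrences of $\neg z$ first. Going outwards from the boundary between the two literals, each literal has its inner test, then its occurrences in constraints, and then its outer test.

A port of $z$ is *open* if passed, and a port of $\neg z$ is open if not passed. Other ports are *closed*. An occurrence is *full* if both of its ports are open. Thus at most one of $z,\neg z$ has open ports, and these form an initial segment in the outward order.

In each pair, the port with level 0 when open is the *token port*, and the other is the *hole port*.

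*Connections.* We describe the token side. The hole side is its mirror image: negate the items below and replace the base $-3\eta$ by $1+3\eta$.

Every clause has a gate. It has a Boolean input that is open when the clause is skipped. This input is omitted for clauses that are always asked. The other inputs are as follows.

- The token port of a test is itself an input of the token block.
- A token port of a constraint is joined by a *buffer edge* to a new group, its *buffer*. The buffer has base $-3\eta$ and is an input of the token block. The edge has weight $1-\theta$ for the owner and $1-2\theta$ otherwise. A buffer is closed if it holds this edge, and open otherwise.

The answer to an asked clause is the value of its gate. Further gates carry out the computation of the procedure.

*Controls.* Each token port shares a *control block* with two leaves. Its items are $-5\eta,-\eta,\eta$. According to the item it holds, the port is in *holding*, *closing* or *opening* mode, respectively. The buffer of an owner shares a control block with one leaf, with items $-\eta,\eta$.

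The circuit sets these leaves so as to request the following modes.

- If $\ell$ is selected, its ports are in opening mode.
- The ports of $\neg\ell$ are in closing mode, except that the outer of the two ports of an asked test is in opening mode.
- All other ports are in holding mode.
- An owner's buffer gets $\eta$ if its port is in closing mode, and $-\eta$ otherwise.

Call $\ell$ *safe* if each occurrence of $\neg\ell$ satisfies one of the following conditions:

1. Both of its ports are closed, or its clause is skipped.
2. Its clause is a test that is answered no.
3. Its clause is a constraint with another occurrence that is full, and one of these two occurrences is the owner.

**Lemma 2.** In every stable state, each slider is in some position, and the following hold.

(a) An asked clause with no open port is answered no.

(b) An asked clause with a full occurrence is answered yes, provided that the clause is a test or that neither literal of that occurrence's variable is selected.

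(c) The procedure does not select a safe literal one of whose tests was answered no.

**Proof.** Whatever items they hold in their other blocks,

$$\text{the rests of the ports in a slider block are strictly ordered as their bases.}\tag{2}$$

Indeed, consecutive bases differ by 1. The other items of a token port sum to a value in $[-5\eta,1-\theta+\eta]$, and those of a hole port to the negative of such a value. Two consecutive ports of different types both belong to inner tests, so these sums are below $0.1$ in absolute value.

By (1) and (2), the ports hold their items in the required order. Let the runner hold $\alpha$ and $-\beta$. The weight of a port differs from its level by less than 1. If $\alpha-\beta\ge2$, the runner has an improving swap with $P_{2\alpha-1}$. If $\alpha-\beta\le-1$, it has one with $P_{2\beta}$. So the slider is in position $s=\alpha+\beta$.

The runner now has weight 0 or 1. The *adjacent* ports $P_s,P_{s+1}$, where they exist, have the opposite level and hold items next to the runner's. Hence

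$$\text{an adjacent port has weight at most 1 at level 1, and at least 0 at level 0.}\tag{3}$$

From now on we argue on the token side. A closed port has rest at least $1-5\eta$ in its buffer edge or token block. It therefore holds neither the edge nor the token, and its buffer, if it has one, is closed. Lemma 1 gives (a), and also (b) for tests.

It follows that the rest of a port or buffer in its control block lies in $[-3\eta,1]$, strictly between cold and hot. The number of hot leaves therefore determines its item, so the circuit can impose the requested modes.

An open port in holding mode has rest $-5\eta$ in its buffer edge, while its buffer has rest at least $-4\eta$. So the port holds the edge and the buffer is open. This proves (b).

For (c), let $\ell$ be selected and safe, with a test answered no. By (b), some port of $\ell$ is closed. Let $P$ be the adjacent port in the direction that opens the ports of $\ell$. By symmetry, assume that $P$ is a token port.

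If $P$ is a closed port of $\ell$, it has weight $1+\eta$, contrary to (3). So $P$ is an open port of $\neg\ell$.

Suppose that $P$ belongs to an asked test. This test was answered no, so its occurrence is not full. Its outer port is then closed, adjacent and in opening mode, again contrary to (3).

In the remaining cases, $P$ is in closing mode. The token is neither on $P$ nor on its buffer, because another input has smaller rest:

- If the clause is skipped, that input is the open leaf.
- If $P$ belongs to the owner, its buffer has rest at least $-2\eta$, and another buffer has rest $-3\eta$.
- Otherwise, its buffer has rest at least $-3\eta$, and the owner's buffer has rest $-4\eta$.

In the buffer edge, if there is one, the buffer thus has rest at most $-2\eta$ and $P$ has rest $-\eta$. So the buffer holds the edge, and $P$ has weight $-\eta$. This contradicts (3). □

### 2.3 Encoding FLIP

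Let $F$ be the usual CNF formula whose satisfying assignments are the computations of the FLIP circuit. For each $i=1,\dots,n$ we create a *register*. It has a variable $e_i$, and variables $y_{iv}^0,y_{iv}^1$ for each variable $v$ of $F$. Its constraints, with the owner written first, are:

- $\neg y_{iv}^0\vee\neg y_{iv}^1$, for each $v$;
- $e_i\vee C$, for each clause $C$ of $F$, with $v$ replaced by $y_{iv}^1$ and $\neg v$ by $y_{iv}^0$;
- $D_{ij}=e_i\vee y^1_{ic_j}$, for each $j\le i$.

For each variable, at most one of its two literals is an owner. The procedure is as follows.

**Step 1.** Set $V=\emptyset$ and $x=0$. For $i=1,\dots,n$, ask the constraints of register $i$, skipping $D_{ij}$ unless $j\in V\cup\{i\}$. If all answers are yes, ask the outer test of $\neg e_i$. If that answer is also yes, add $i$ to $V$ and ask the inner tests of all $y_{iv}^1$. Read those answers as an assignment for $F$, and replace $x$ by its input bits.

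**Step 2.** If $x$ solves FLIP, stop. Otherwise, take a neighbor $x^*$ with $c(x^*)>c(x)$. Let $i$ be the first position at which $c(x^*)$ differs from the indicator vector of $V$.

**Step 3.** The *targets* are the literals $y_{iv}^a$ and $\neg y_{iv}^{1-a}$, where $a$ is the value of $v$ in the computation on $x^*$. Ask their outer tests. If all answers are yes, select $\neg e_i$ and stop.

**Step 4.** Ask the outer test of $e_i$. If the answer is no, select $e_i$. Otherwise, select a target whose test was answered no, choosing a negative one if possible.

**Lemma 3.** In every stable state, the string $x$ solves FLIP.

**Proof.** Let $i\in V$. All ports of $e_i$ are closed. By Lemma 2(a), every asked positive constraint of register $i$ contains some $y_{iv}^a$ with an open port.

If $a=1$, the inner test of $y_{iv}^1$ is full, and $v$ is read as 1. If $a=0$, the constraint $\neg y_{iv}^0\vee\neg y_{iv}^1$ must have an open port of $\neg y_{iv}^1$, and $v$ is read as 0. So the assignment that is read satisfies $F$ and has $c_j=1$ for all $j\in V$ with $j\le i$. In particular, the final $x$ has $c_j(x)=1$ for all $j\in V$.

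Suppose that $x$ does not solve FLIP. Then $c(x^*)$ exceeds the indicator vector of $V$, read as an integer. The index $i$ of Step 2 therefore exists, $i\notin V$, and the targets satisfy all asked constraints of register $i$. We contradict Lemma 2(c) for each possible selection.

- *$\neg e_i$ is selected.* All occurrences of targets in constraints are full. By Lemma 2(b), the asked constraints of register $i$ were answered yes. So the outer test of $\neg e_i$ was asked, and it was answered no because $i\notin V$. The literal is safe, since $e_i$ owns its constraints and its tests are skipped.
- *$e_i$ is selected.* The literal $\neg e_i$ occurs only in tests, which are skipped or answered no. So $e_i$ is safe.
- *A target is selected.* The tests of its negation are skipped. A negative target is safe because the occurrences of the owner $e_i$ in constraints are full. A positive target $y_{iv}^a$ is safe because the outer test of $\neg y_{iv}^{1-a}$ was answered yes. □

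### 2.4 From blocks to three sets

Some groups lie in three blocks, so we cannot reserve a set for identifying the groups. The weights must themselves force every group to take its items from the correct blocks.

*Colors.* The blocks in the following table are called *junctions* and receive color 0. Each has a *center*, which lies in two other blocks.

| Junction | Center | Incoming block | Outgoing block |
|---|---|---|---|
| edge of weight $3\delta$ at a lever | $r$ | lever | input edge of a tree |
| control block of a port | the port | slider block | buffer edge, or token or hole block |
| control block of a buffer | the buffer | buffer edge | token or hole block |
| inner edge of a fork | $o$ | input edge | input edge of a child |

The other one or two groups of a junction are its *satellites*. A satellite lies in exactly one other block. This is an edge whose other end, the *partner*, is in no junction. A group outside the junctions lies in at most two blocks.

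We give the remaining blocks colors 1 and 2, subject to two rules. Blocks that share a group get different colors, and the edge of a satellite gets the color of its center's outgoing block.

To do so, color the odd slider blocks 1 and the even ones 2. This determines the colors of the buffer edges and of the token and hole blocks of clauses. It does so consistently, because the literals of a constraint have the same sign. Color the other token and hole blocks arbitrarily, and propagate the colors through the levers and down the trees. A plain relay passes on the color of its input edge, and a fork changes it. Hence every leaf can be made to fit by adding at most one fork. These additions are made before the components are numbered.

Finally, add one-group blocks with item 0, called *singletons*, until every group has one block of each color. The items of color $t$ will form set $t$, for $t=0,1,2$. Each satellite has a singleton of the color of its center's incoming block.

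*Classes.* For each junction, merge the singletons of its satellites with the incoming block, and the edges of its satellites with the outgoing block. The blocks of colors 1 and 2 obtained after all merges are the *classes*.

Each block of color 0 lies in one class of each color. By inspection, different blocks of color 0 have different pairs of classes. This is where we need that sibling leaves are not both used.

*Weights.* We modify the items in three steps.

1. Add the base of each group outside the junctions to its item of color 0. Add the base of each center to all items of its junction. Add to each satellite's singleton the base of the satellite minus that of its center. Let $K\ge1$ be an integer bound on the absolute values of all items at this point.

2. Order the junctions as follows. The lever junctions come first and the forks last. In between, treat the sliders one by one. For each slider, take the ports of one literal in outward order, and then those of the other, beginning with a literal that is an owner if there is one. Place the junction of a buffer directly after that of its port.

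   For the $i$-th of the $J$ junctions, put $A=100^{J-i+1}K$. Put $\sigma=-1$ for hole ports and their buffers, and $\sigma=1$ otherwise. For its $f$-th satellite, $f\in\{1,2\}$, add $\sigma fA$ to the satellite's singleton and to the partner's item of color 0. Subtract $\sigma fA$ from both items of the edge between them. We call these terms *marks*.

3. Let $K'$ bound the absolute values of the items at this point, and put $M=10(B+K')$. Number the classes of each color from 1. Add $\kappa M^2$ to the items of class $\kappa$ of color 1, and $\kappa M$ to those of class $\kappa$ of color 2. Subtract $\kappa_1M^2+\kappa_2M$ from each item of color 0, where $\kappa_1,\kappa_2$ are the classes of its block.

After multiplication by $1/\eta$, this is an integer instance of polynomial size with $T=3$. We continue to use the unscaled weights.

Call a solution *regular* if its groups can be named so that each holds items of its own blocks. In a regular solution, the terms of steps 2 and 3 cancel, and step 1 reproduces the bases. A regular stable solution is therefore a stable state of the block system.

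**Lemma 4.** If at most one literal of each variable is an owner, then every stable solution is regular.

**Proof.** Associate each group with the block of its item of color 0. Groups within one junction are not yet distinguished.

The rest of a group in set 1 is within $M^2/2$ of $-\kappa_1M^2$. By (1) and counting, every group holds an item of its own class of color 1. The terms in $M^2$ then cancel, and the same argument applies to color 2.

Call a junction *resolved* if its groups can be named so that each satellite holds its own singleton and shares the items of its edge with its partner. Its marks then cancel in every group.

We resolve the junctions in order. Once a junction is resolved, we delete its marked items, and their holders, from the corresponding classes. The marks of the next junction $Z$ then dominate all remaining terms.

Assume that $\sigma=1$. The case $\sigma=-1$ is the mirror image under $W\mapsto 1-W$, with $h$ in place of $m$.

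Suppose first that all singletons of the satellites of $Z$ are held within $Z$. Name their holders accordingly. In the outgoing class, satellite $f$ and its partner have the mark $fA$ in their rests, and no other group has a mark of $Z$ in its rest. By (1), they hold the two items marked $-fA$. So $Z$ is resolved.

Now suppose that a group outside $Z$ holds one of these singletons. This group is not in the outgoing class, so its rest in the incoming class has no mark of $Z$. At least two groups of $Z$ hold none of the singletons of $Z$. We call them *copies* of the center. By (1) in the incoming class, no copy holds an outgoing item with a negative mark of $Z$.

The remaining groups of $Z$ and the partners are too few to hold all these negatively marked items. So one of them is held by a group $g$ that is neither in $Z$ nor a partner of one of its satellites. By (1),

$$\text{in the outgoing class, the rest of } g \text{ is at least the rest of every copy.}\tag{4}$$

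We refute (4) for each type of junction.

*Lever.* The copy without the item $3\delta$ has smaller rest in the incoming class than both $u$ and the other copy. It does not hold the singleton, so it holds $1+5\delta$. Its outgoing rest is $1+\delta$. The group $g$ is $o$ of a root relay of smaller scale, and its rest is smaller.

*Token port.* List the $k$ ports of its slider block by decreasing base. The hole ports come first, followed by the token ports in outward order. Let the center of $Z$ be the $j$-th. Call an item of the incoming class *large* if it would give the center level at least 1.

The last $k-j+1$ ports are unresolved. So there are $k-j+1$ large slider items and $2(k-j+1)$ large singletons.

Some copy holds an unmarked outgoing item, because the only other possibility is the one singleton from its buffer's junction. We claim that all groups of the first $j-1$ ports that remain in the incoming class have larger rest than this copy. For resolved ports this is (2). An unresolved one is a hole port of a literal that is not an owner. Its outgoing class has only positive marks, so the claim again follows from (2).

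Suppose that no copy holds a large item. By (1), neither does any group of the first $j-1$ ports. The possible holders are the $3(k-j)$ groups of the later ports, the runner, and at most one group of $Z$. This is at most $3(k-j)+2$ groups for $3(k-j)+3$ items, which is impossible.

So some copy has outgoing rest at least $1-5\eta$. For a test, $g$ is $m$ or an input leaf. Its rest is at most $1-2\theta$, since the levers are resolved. For a constraint, $g$ is the buffer or a group of the buffer's junction. Its rest is below $0.1$, since all marks in a token class are negative.

*Owner's buffer.* Its port is resolved and must be the holder of the singleton. One copy therefore holds the buffer edge, and has outgoing rest at least $1-\theta-4\eta$. The group $g$ is $m$, an input leaf, or another buffer. Its rest is at most $1-2\theta$, since any marks in the class of that other buffer's edge are negative.

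*Fork.* The copy that holds the inner edge has outgoing rest at least $H+\delta$. The group $g$ is $o$ of a child. All junctions other than forks are resolved, so $g$ holds an item of its own inner edge, and its rest is smaller.

Thus every junction is resolved. What remains of each class is a single block, so the solution is regular. □

**Proof of Theorem 1.** Given a FLIP circuit, build the instance above in polynomial time. By Lemma 4, any stable solution is a stable state. The answers, and hence $x$, can be read from it in polynomial time. By Lemma 3, $x$ solves FLIP. □

**Observation 1.** The bound $T\ge3$ cannot be lowered unless every problem in PLS is solvable in polynomial time. For $T=2$, the heuristic of [1] orders the two sets oppositely, which is condition (1). □

Theorem 1 also settles the local version of 3-PARTITION, the problem used in [1] for strong NP-hardness.

**Corollary 1.** Given $3B$ integers in binary, it is PLS-complete to partition them into triples so that no exchange of two integers reduces the larger sum of the two triples involved.

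**Proof.** Take an instance with three sets, and let $L$ exceed 100 times its largest absolute weight. Add $L^2$ to the items of set 0 and $L$ to those of set 1.

If one triple has at least two items of set 0, another has none, and an exchange improves them. Once set 0 is evenly distributed, the same argument applies to set 1. Hence every local optimum is a stable solution of the original instance. □

## 3 Evaluation of the local search procedure

Repeating the sorting step of [1] on a complete solution gives the rearrangement algorithm [5].

**Algorithm 1.**
Step 1. Take an initial solution.
Step 2. While some set violates (1) do
Step 2a. Choose such a set and remove its items from the groups.
Step 2b. Reassign these items in the opposite order to the remaining group weights.
Step 3. End While

Call a swap *non-worsening* if the heavier item goes to a group with smaller or equal rest. One iteration can be carried out with fewer than $B$ such swaps, by placing the items from heaviest to lightest.

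**Theorem 2.** For every $n$, there is an instance with $T=3$, of size polynomial in $n$, and an initial solution with the following property. Every sequence of non-worsening swaps from this solution to a stable one has length at least $2^{n-1}$. In particular, Algorithm 1 needs at least $2^{n-1}/B$ iterations from this solution, however it chooses sets and breaks ties.

**Proof.** We encode the Chinese rings puzzle. Take variables $z_j^0,z_j^1$ for $1\le j\le n$. For $0\le i<j\le n$, put $g_{ij}=z_j^1$ if $j=i+1$, and $g_{ij}=z_j^0$ otherwise. The constraints, with the owner written first, are

$$\neg z_j^0\vee\neg z_j^1\quad(1\le j\le n),\qquad E_{ij}=g_{ij}\vee z_i^0\vee z_i^1\quad(1\le i<j\le n).$$

They are always asked. The occurrences of $z_i^a$ in $E_{in},\dots,E_{i,i+1}$ are placed in this outward order.

The procedure starts with $i=0$ and goes through $j=1,\dots,n$. At index $j$, its *goal* is $g=g_{ij}$. Let $g'$ be the other variable with index $j$. The procedure asks the inner test of $\neg g'$.

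- If the answer is no, index $j$ *fails*, and the procedure sets $i=j$.
- If the answer is yes, it asks the outer tests of $\neg g'$ and $g$ in turn. At the first no, it selects that literal and stops.

If it reaches the end with $i>0$, it selects the literal $\neg g'$ of index $i$.

Build the instance of Section 2.4. We will not need Lemma 4. In a regular solution, group weights lie in $[-3K,3K]$, while items of one set from different blocks differ by more than $6K$. So non-worsening swaps preserve regularity.

Start from a regular solution in which all ports of every $z_j^0$ and $\neg z_j^1$ are open and the following conditions hold:

(i) Every slider is in some position, and no closed port holds its buffer edge.

(ii) In the gate of each constraint, the token and the hole are on open buffers, and $m$ holds the heaviest lever item.

First, non-worsening swaps preserve (i) and (ii). By (2), two ports never swap slider items. All port weights lie in $[-0.1,1.1]$. They are below 1 at level 0 and above 0 at level 1. So the runner swaps only with an adjacent port. It cannot swap with a port that holds its buffer edge, because that port's weight lies strictly between 0 and 1.

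Comparing rests, a buffer edge can move neither to a closed port nor to a buffer that holds the token or the hole. The token and the hole can move only to open buffers. Without the token, $m$ has strictly the least rest in the lever and keeps its item. Consequently,

$$\text{every constraint always has an open port.}\tag{5}$$

Second, consider a stable solution that is reached. We show that the procedure selects nothing. A literal selected before the end is safe. For $\neg g'$, all ports of $g'$ are closed. For $g$, the occurrence of $\neg g'$ in the negative constraint is full. Both selections contradict Lemma 2(c).

Suppose that $\neg g'$ of the last failed index $i$ is selected. The tests of $g'$ are skipped. In each $E_{ij}$ the owner is full, because its outer test was answered yes. It remains to consider a constraint $E_{ki}$ owned by $g'$.

Assume that neither $z_k^0$ nor $z_k^1$ is full in $E_{ki}$. Then index $k$ failed, and both variables have only closed ports in $E_{kj}$ for $k<j<i$. By (5), each such $g_{kj}$ has an open port. By (5) for the negative constraint, the negation of the other variable of index $j$ has a full inner test.

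By induction on $j$, no index between $k$ and $i$ fails. The goal at $i$ is therefore $g_{ki}=g'$, a contradiction. So the selected literal is safe, contrary to Lemma 2(c).

Hence no index fails and all asked outer tests are answered yes. In particular, $z_1^1$ has an open port.

Finally, we count the swaps. By (5), $z_j^0$ and $z_j^1$ never have open ports at the same time. Let $\zeta_j$ be the superscript of the one that most recently had an open port. Just before $\zeta_i$ changes, neither $z_i^0$ nor $z_i^1$ has an open port. If $i<n$, then (5) gives $\zeta_{i+1}=1$ and $\zeta_j=0$ for $j>i+1$.

Each change of $\zeta$ therefore alters by one the integer whose reflected Gray code is $\zeta$. This integer is initially 0. At the end $\zeta_1=1$, so it is at least $2^{n-1}$. □

## 4 Conclusions

The heuristic of [1] quickly brings all group weights within $R$ of each other. We have shown that the stronger requirement of stability is PLS-complete from three sets on, which is exactly where sorting ceases to suffice. Unless every problem in PLS is solvable in polynomial time, no polynomial-time initialization and choice of swaps can guarantee a stable solution in polynomial time.

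The results need large weights, because the potential $\sum_bW_b^2$ gives a pseudo-polynomial bound on the number of improving swaps. They also concern swaps between arbitrary groups. For fixed $T$, a search that must lower the maximum weight at each step stops within $B^T$ steps.

The initial solution of Theorem 2 is specially constructed. We leave open whether the same unconditional bound holds for $T=3$ from the output of the heuristic of [1]. We also leave open the complexity of finding a stable solution for a fixed number $B\ge3$ of groups.
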